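# Exact Parameter Ranges for a Family of Higher-Order Methods on Semismooth Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Behl, Argyros and Alharbi derived the local convergence of the Xiao–Yin family, which has a real parameter $\alpha\neq0$ and $k$ correction steps, from continuity conditions on the first derivative. We determine for which members continuity can be replaced by semismoothness. For every $k$, the method is locally superlinear on all finite-dimensional semismooth equations with a nonsingular Clarke Jacobian at the solution if and only if $1/2\le\alpha<1$. If only the B-subdifferential is nonsingular, the exact condition is $\alpha=1/2$. If the generalized Jacobians at the solution lie within relative distance $\delta\in(0,1)$ of an invertible matrix, it is $\alpha<1$ and $\delta<|\alpha|/(1-\alpha)$. Necessity is shown by piecewise polynomial maps of at most two variables. In the admissible ranges, the worst-case order on strongly semismooth equations is exactly two, whatever the number of corrections. The convergence theorem is proved in Banach spaces, and the classification is obtained for every finite quadrature rule.

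**Keywords:** higher-order method; semismooth equation; Banach space; counterexample; order of convergence

**MSC:** 65J15; 65H10; 49J52; 49M15

## 1. Introduction

Many problems of applied analysis reduce to an equation

$$\Delta(x)=0, \tag{1}$$

where $\Delta:\Phi\subseteq\mathbb M_1\to\mathbb M_2$ acts between Banach spaces. Newton's method is the usual way to approximate a solution $\xi^*$. Xiao and Yin [1] accelerated it as follows:

$$
\begin{aligned}
y_\sigma&=x_\sigma-\alpha\Delta'(x_\sigma)^{-1}\Delta(x_\sigma), & A_\sigma&=\Big(1-\frac1{2\alpha}\Big)\Delta'(x_\sigma)+\frac1{2\alpha}\Delta'(y_\sigma),\\
z_\sigma^{(1)}&=x_\sigma-A_\sigma^{-1}\Delta(x_\sigma), & B_\sigma&=2A_\sigma^{-1}-\Delta'(x_\sigma)^{-1},\\
z_\sigma^{(j+1)}&=z_\sigma^{(j)}-B_\sigma\Delta(z_\sigma^{(j)}),\quad 1\le j\le k, & x_{\sigma+1}&=z_\sigma^{(k+1)}.
\end{aligned}\tag{2}
$$

Here $\alpha\ne0$ and $k\ge0$. For smooth operators, $z_\sigma^{(1)}$ has order at least three, and each correction adds at least two.

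Behl, Argyros and Alharbi [2] analyzed (2) without higher derivatives. They assume that

$$\|\gamma^{-1}(\Delta'(x)-\gamma)\|\le\aleph_0(\|x-\xi^*\|) \tag{3}$$

for an invertible operator $\gamma$, and they control differences of $\Delta'$ by a second function $\aleph$. We ask how much further the smoothness can be lowered.

### 1.1. Motivation

- $(L_1)$ If the derivative jumps, then $\aleph(0)>0$, and the contraction factors in [2] do not tend to zero. Newton's method, however, remains superlinear on regular semismooth equations [3–7], such as those arising from complementarity conditions. Which members of (2) share this property?
- $(L_2)$ The number $\aleph_0(0)$ measures the jump at the solution. Its largest admissible value is not determined in [2].
- $(L_3)$ It is unclear whether the corrections raise the order when the derivative jumps.
- $(L_4)$ The same questions arise for other quadrature variants of Newton's method [8–10].

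### 1.2. Novelty

- $(L_1)'$ Method (2) inherits the theorem of Qi and Sun [4] exactly for $1/2\le\alpha<1$, and the theorem of Qi [5] exactly for $\alpha=1/2$. For every other parameter, the iterates can move away from the solution. This includes $\alpha=1$, which has the largest radius in Tables 1 and 2 of [2]. (See Theorem 2.)
- $(L_2)'$ A jump of size $\delta\in(0,1)$ always preserves superlinear convergence exactly when $\alpha<1$ and $\delta<|\alpha|/(1-\alpha)$. For $\alpha\ge1$ and $k=0$, the threshold for convergence itself is $\alpha/(\alpha+1)$. (See Theorem 2 and Proposition 2.)
- $(L_3)'$ In the admissible ranges, the worst-case order on strongly semismooth equations is exactly two for every $k$. (See Theorems 1 and 3.)
- $(L_4)'$ The classification holds for every rule with finitely many real nodes and weights.

The closest earlier work known to us is that of Śmietański [11], who gave sufficient conditions for the superlinear convergence of midpoint and other quadrature versions of the generalized Newton method. We have not been able to compare his hypotheses with ours in detail, so we claim no priority for finite-dimensional sufficiency when $k=0$. Our main contributions are the necessity statements, the exact thresholds and the lower bound on the order. The idea that auxiliary points should remain on the same side of a kink appears in work on scalar secant methods [12,13].

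Section 2 gives the local analysis, and Section 3 proves its sharpness. Illustrations follow in Section 4 and conclusions in Section 5.

## 2. Local Analysis

A *rule* consists of distinct real nodes $\alpha_1,\dots,\alpha_N$ and nonzero real weights $w_1,\dots,w_N$ with sum one. Set

$$\lambda_i=1-\alpha_i,\qquad \kappa=\sum_i|w_i|.$$

Let $G(x)$ be a nonempty set of bounded linear operators, which replaces $\Delta'(x)$. One step $x\mapsto x_+$ is defined by

$$
\begin{gathered}
P\in G(x),\qquad y_i=x-\alpha_iP^{-1}\Delta(x),\qquad Q_i\in G(y_i),\\
A=\sum_iw_iQ_i,\qquad B=2A^{-1}-P^{-1},\\
z^{(1)}=x-A^{-1}\Delta(x),\qquad z^{(j+1)}=z^{(j)}-B\Delta(z^{(j)}),\qquad x_+=z^{(k+1)}.
\end{gathered}\tag{4}
$$

Method (2) has the nodes $\alpha$ and $0$, with weights $1/(2\alpha)$ and $1-1/(2\alpha)$. The node $0$ is dropped when $\alpha=1/2$.

Call a rule *one-sided* if no node equals $1$ and $\sum_{\alpha_i>1}w_i=0$. For (2), this means $\alpha<1$, and then

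$$\kappa=\max\{1,(1-\alpha)/|\alpha|\}. \tag{5}$$

Let $\Delta(\xi^*)=0$, and let the open ball $S(\xi^*,\rho)$ lie in $\Phi$. Write $\mathcal G$ for the union of the sets $G(x)$ over this ball, and fix an invertible operator $\gamma$. We use three conditions.

$(C_1)$ There are a positively homogeneous map $H:\mathbb M_1\to\mathbb M_2$ and a continuous nondecreasing function $\omega$ on $[0,\infty)$, with $\omega(0)=0$, such that

$$\|\gamma^{-1}(\Delta(\xi^*+e)-H(e))\|\le\omega(\|e\|)\|e\|,\qquad \|\gamma^{-1}(Ve-H(e))\|\le\omega(\|e\|)\|e\|$$

whenever $\|e\|<\rho$ and $V\in G(\xi^*+e)$.

$(C_2)$ For some $\mu\ge0$, the map $\gamma^{-1}H-I$ is $\mu$-Lipschitz, and $\|\gamma^{-1}V-I\|\le\mu$ for all $V\in\mathcal G$.

$(C_3)$ For some $\beta>0$ and all $V_1,\dots,V_N\in\mathcal G$, the operator $\sum w_iV_i$ is invertible, and $\|(\sum w_iV_i)^{-1}\gamma\|\le\beta$.

Define

$$
\begin{aligned}
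g_i(t)&=|\lambda_i|+2\beta|\alpha_i|\omega(t),\\
h_1(t)&=\beta\Big[\omega(t)+\sum_i\frac{|w_i|}{|\lambda_i|}\Big(g_i(t)\,\omega(g_i(t)t)+4\beta\mu|\alpha_i|\omega(t)\Big)\Big],\\
h_{j+1}(t)&=\beta\big((2\kappa+4)\mu+3\omega(t)\big)h_j(t).
\end{aligned}
$$

For a one-sided rule, the functions $h_j$ are continuous, nondecreasing and zero at the origin. Hence, we can choose $r\in(0,\rho]$ with

$$g_i(r)r\le\rho\quad(1\le i\le N),\qquad h_j(r)<1\quad(1\le j\le k+1). \tag{6}$$

**Remark 1.** Condition $(C_1)$ expresses semismoothness at $\xi^*$, with directional derivative $H$. The case $\omega(t)=O(t)$ is called *strong* semismoothness. The map $H$ need not be linear, and $\mu$ need not be small.

**Theorem 1.** *Let the rule be one-sided, and let $(C_1)$–$(C_3)$ hold. For every $x_0\in S(\xi^*,r)$ and all choices of the operators in (4), the iterates are well defined and converge to $\xi^*$, with*

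$$\|x_{\sigma+1}-\xi^*\|\le h_{k+1}(\|x_\sigma-\xi^*\|)\,\|x_\sigma-\xi^*\|. \tag{7}$$

*The convergence is superlinear. If $\omega(t)=O(t^\nu)$ with $\nu>0$, its order is at least $1+\nu$.*

**Proof.** The method is unchanged by a translation and by multiplication of $\Delta$ and $G$ by $\gamma^{-1}$. Thus, we may take $\xi^*=0$ and $\gamma=I$. Let $t=\|x\|<r$.

Taking all $V_i=P$ in $(C_3)$ gives $\|P^{-1}\|\le\beta$. By $(C_1)$, the Newton point $n=P^{-1}(Px-\Delta(x))$ satisfies $\|n\|\le2\beta\omega(t)t$. Therefore,

$$y_i=\lambda_ix+\alpha_in,\qquad \|y_i\|\le g_i(t)t<\rho .$$

In particular, $A$ is invertible and $\|A^{-1}\|\le\beta$.

The operators $Q_i$ need not be close to $P$, but their action on $x$ is controlled by the identity

$$\lambda_iQ_ix-H(\lambda_ix)=\big(Q_iy_i-H(y_i)\big)+\big(H(y_i)-H(\lambda_ix)-\alpha_in\big)-\alpha_i(Q_i-I)n .$$

Conditions $(C_1)$ and $(C_2)$ give

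$$\|\lambda_iQ_ix-H(\lambda_ix)\|\le\big(g_i(t)\omega(g_i(t)t)+4\beta\mu|\alpha_i|\omega(t)\big)t. \tag{8}$$

Since the rule is one-sided,

$$\sum_i\frac{w_i}{\lambda_i}H(\lambda_ix)=\Big(\sum_{\alpha_i<1}w_i\Big)H(x)-\Big(\sum_{\alpha_i>1}w_i\Big)H(-x)=H(x). \tag{9}$$

Now $z^{(1)}=A^{-1}(Ax-\Delta(x))$. Hence, (8), (9) and $(C_1)$ yield $\|z^{(1)}\|\le h_1(t)t$.

For the corrections, we have $\|B\|\le3\beta$ and

$$\|I-B\|=\|2A^{-1}(A-I)-P^{-1}(P-I)\|\le(2\kappa+1)\beta\mu .$$

If $\|z\|\le t$, then $\|\Delta(z)-z\|\le(\mu+\omega(t))\|z\|$, so

$$\|z-B\Delta(z)\|\le\beta\big((2\kappa+4)\mu+3\omega(t)\big)\|z\|.$$

Induction and (6) give $\|z^{(j)}\|\le h_j(t)t\le t$ for all $j\le k+1$. This proves (7). The other assertions follow from $h_{k+1}(r)<1$, $h_{k+1}(0)=0$ and the formula for $h_{k+1}$. $\square$

## 3. Sharpness Analysis

From now on, $\Delta$ is a locally Lipschitz map in $\mathbb R^m$, unless stated otherwise. The set $\partial_B\Delta(x)$ consists of the limits of $\Delta'(x')$ as $x'\to x$ through points of differentiability. Its convex hull is Clarke's Jacobian $\partial\Delta(x)$ [14]. Both maps are compact-valued and upper semicontinuous.

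Following [4], $\Delta$ is *semismooth* at $\xi^*$ if its directional derivative $H$ exists there and

$$Ve-H(e)=o(\|e\|)\quad\text{uniformly for }V\in\partial\Delta(\xi^*+e).$$

In this case, $H$ is Lipschitz, and compactness of the unit sphere gives $\Delta(\xi^*+e)-H(e)=o(\|e\|)$. Thus, $(C_1)$ and $(C_2)$ hold on a small ball.

We consider three regularity conditions.

- $(R_1)$ All elements of $\partial_B\Delta(\xi^*)$ are invertible. The method uses $G=\partial_B\Delta$.
- $(R_2)$ All elements of $\partial\Delta(\xi^*)$ are invertible. The method uses $G=\partial\Delta$.
- $(R_3^\delta)$ For some norm and some invertible $\gamma$, we have $\|\gamma^{-1}V-I\|\le\delta$ for all $V\in\partial\Delta(\xi^*)$. Here $0<\delta<1$, and $G=\partial\Delta$.

The first two are the hypotheses of [5] and [4], respectively. The third is (3) at the solution, with $\delta=\aleph_0(0)$. As conditions on $\Delta$, each implies the preceding one.

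The method is *superlinear* on a problem if its step is defined near $\xi^*$ and $\|x_+-\xi^*\|=o(\|x-\xi^*\|)$, uniformly over the choices in (4).

The method *escapes* if there are a ball about $\xi^*$ and an open set of starting points, accumulating at $\xi^*$, from which the iterates are well defined until they leave that ball after finitely many steps. We also require $\Delta$ to be $C^1$ near every point where a Jacobian is evaluated. Thus, escape cannot be avoided by a better choice of generalized Jacobians.

**Theorem 2.** *Fix a rule and $k\ge0$. Method (4) is superlinear on all finite-dimensional semismooth problems that satisfy*

1. *$(R_1)$ if and only if $N=1$ and $\alpha_1<1$;*
2. *$(R_2)$ if and only if $w_i>0$ and $\alpha_i<1$ for all $i$;*
3. *$(R_3^\delta)$ if and only if the rule is one-sided and $\kappa\delta<1$.*

*For method (2), these conditions are, respectively,*

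$$\alpha=\tfrac12;\qquad \tfrac12\le\alpha<1;\qquad \alpha<1\ \text{ and }\ \delta<\frac{|\alpha|}{1-\alpha}.$$

*If the condition in part 1 or 2 fails, the method escapes on a strongly semismooth, piecewise polynomial map in the plane from the corresponding class. The same holds in part 3 if the rule is one-sided and $\kappa\delta\ge1$.*

**Proof.** For sufficiency, we verify $(C_3)$ on a small ball and apply Theorem 1. By upper semicontinuity, $\mathcal G$ lies in any prescribed neighborhood of $G(\xi^*)$ when $\rho$ is small. This settles part 1. In part 2, the sums $\sum w_iV_i$ remain close to the compact convex set $\partial\Delta(\xi^*)$ of invertible matrices. In part 3,

$$\Big\|\gamma^{-1}\sum w_iV_i-I\Big\|\le\kappa(\delta+o(1))<1\qquad(\rho\to0).$$

Necessity follows from Propositions 1 and 3 below. Proposition 1 covers all three parts when the rule is not one-sided. Proposition 3(a) covers one-sided rules with a negative weight, which are those with $\kappa>1$. The remaining rules have positive weights and all nodes below $1$. For them, only part 1 with $N\ge2$ needs a counterexample, and Proposition 3(b) gives it. The conditions for (2) follow from its weights and (5). $\square$

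In the constructions, $\xi^*=0$, $\gamma=I$, and the plane carries the $\ell_1$ norm. It suffices to verify the second inequality of $(C_1)$ at points of differentiability, because it passes to limits and convex combinations. Implied constants may depend on the fixed parameters, including $k$.

### 3.1. Nodes at or beyond the Newton Point

**Proposition 1.** *Suppose that the rule is not one-sided.*

*(a) For every $\delta\in(0,1)$, there is a scalar problem satisfying $(R_3^\delta)$ on which (4) is not superlinear for any $k$.*

*(b) For some $\delta\in(0,1)$, there is a planar problem satisfying $(R_3^\delta)$ on which (4) escapes for every $k$.*

*Both maps are piecewise quadratic and strongly semismooth.*

**Proof.** If $\sum_{\alpha_i>1}w_i\ne0$, set $\chi=1$ and $J=\{i:\alpha_i>1\}$. Otherwise, $1$ is a node, and we set $\chi=-1$ and $J=\{i:\alpha_i\ge1\}$. In both cases,

$$\theta:=\sum_{i\in J}w_i\neq0 .$$

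Let $f(s)=s+\chi s|s|$ act on each coordinate. We take $\Delta=H\circ f$, where $H$ is piecewise linear and positively homogeneous, and $H-I$ is $\delta$-Lipschitz. The map $f$ is a local $C^1$ diffeomorphism with $f'(x)=I+O(\|x\|)$. Hence, $(R_3^\delta)$ holds. Euler's identity $H'(u)u=H(u)$ gives $(C_1)$ with $\omega(t)=Ct$.

If $H$ is linear near $f(x)$, then $P^{-1}\Delta(x)=f'(x)^{-1}f(x)$. A coordinate $s$ of $x$ therefore gives the coordinate

$$\lambda_is+\frac{\alpha_i\chi s|s|}{1+2\chi|s|} \tag{10}$$

of $y_i$. For small $s\ne0$, this is nonzero, and its sign is opposite to that of $s$ exactly when $i\in J$.

(a) Take $H(s)=s-c|s|$ with $c=\delta\operatorname{sgn}\theta$. As $x=s\downarrow0$, we have $P\to1-c$ and $A\to1-c+2c\theta$. Hence,

$$\frac{z^{(1)}}s\to q:=\frac{2c\theta}{1-c+2c\theta}>0 .$$

Inductively, all $z^{(j)}$ are positive, and

$$\frac{z^{(j+1)}}{z^{(j)}}\to1-\Big(\frac2{1-c+2c\theta}-\frac1{1-c}\Big)(1-c)=2q .$$

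Thus,

$$\lim_{s\downarrow0}\frac{x_+}{s}=2^kq^{k+1}>0. \tag{11}$$

(b) Let $0<c<\delta<1$, $\varepsilon=1-\delta$ and $\eta=(\delta-c)/(4\delta)$. Define

$$
\begin{gathered}
E(s,t)=\delta\max\{|s|-|t|,0\},\qquad R(s,t)=\operatorname{median}\{-E,\,-c|s|-\delta t,\,E\},\\
H(s,t)=\big(s+R(t,s),\ t+R(s,t)\big).
\end{gathered}
$$

The function $R$ is continuous and piecewise linear. It vanishes for $|t|\ge|s|$, and its partial derivatives have modulus at most $\delta$. Almost everywhere, $H'-I$ therefore has at most one nonzero row and has norm at most $\delta$. So $H-I$ is $\delta$-Lipschitz. Moreover, $H$ commutes with the exchange of coordinates, and

$$H(s,t)=(s,\ \varepsilon t-c|s|)\qquad\text{if }|t|\le2\eta|s|. \tag{12}$$

Let $x=(s,t)$ be small, with $|t|<\eta|s|$. By (10), $f(x)$ and all $f(y_i)$ lie in the interior of the double cone in (12). For a node equal to $1$, this is because the ratio of the coordinates has modulus at most $\eta^2(1+O(|s|))$. Writing $c_s=c\operatorname{sgn}s$, we obtain, up to errors $O(|s|)$,

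$$
P=\begin{pmatrix}1&0\\-c_s&\varepsilon\end{pmatrix},\qquad
A=\begin{pmatrix}1&0\\-(1-2\theta)c_s&\varepsilon\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\(1-4\theta)c_s/\varepsilon&1/\varepsilon\end{pmatrix}.
$$

Consequently,

$$z^{(1)}=\Big(0,\ \frac{2\theta c}{\varepsilon}|s|\Big)+O(s^2). \tag{13}$$

Now choose $c\le1/4$ with $|1-4\theta|c\le1/2$. Then choose $\varepsilon\le\min\{1/16,|\theta|c/2\}$. This gives $1/8\le\eta\le1/4$. For small $s$, the point $z^{(1)}=(u,v)$ satisfies $|u|<\eta|v|$ and $|v|\ge2|s|$.

Consider any $(u,v)=O(|s|)$ with $|u|<\eta|v|$. We have

$$\Delta(u,v)=(\varepsilon u-c|v|,\ v)+O(|sv|),\qquad \big|\varepsilon u-c|v|\big|\le|v|/2 .$$

For small $s$, its image $(u',v')$ under one correction satisfies

$$|u'|\le\big(\tfrac34+O(|s|)\big)|v|\le|v|,\qquad |v'|\ge\Big(\frac3{4\varepsilon}-1-O(|s|)\Big)|v|>8|v| .$$

Thus, the corrections preserve the cone $|u|<\eta|v|$ and increase $|v|$.

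It follows that $x_+$ lies in the mirror image of the initial cone, and its larger coordinate is at least $2|s|$ in modulus. By symmetry, the argument repeats as long as the iterates remain in a fixed small ball. Hence, the method escapes. $\square$

Without corrections, the same construction gives the exact threshold for convergence.

**Proposition 2.** *Consider (2) with $\alpha\ge1$ and $k=0$. If $\delta<\alpha/(\alpha+1)$, it converges locally on every semismooth problem satisfying $(R_3^\delta)$. If $\alpha/(\alpha+1)<\delta<1$, it escapes on one such problem.*

**Proof.** Normalize $\xi^*=0$ and $\gamma=I$, and put $\theta=1/(2\alpha)$. Write $A=(1-\theta)V+\theta Q$, with $V\in G(x)$ and $Q\in G(y)$. As $x\to0$, we have $y\to0$ and

$$Ax-\Delta(x)=\theta(Q-V)x+o(\|x\|),\qquad \|A^{-1}\|\le\frac1{1-\delta}+o(1).$$

Therefore,

$$\|x_+\|\le\Big(\frac{\delta}{\alpha(1-\delta)}+o(1)\Big)\|x\|,$$

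which proves the first assertion. Formula (13) holds for every $0<c<\delta$, and its factor equals $c/(\alpha(1-\delta))$. If $\delta>\alpha/(\alpha+1)$, this exceeds one for $c$ close to $\delta$. The iterates then alternate between the two cones and escape. $\square$

### 3.2. Perturbations Supported in Cusps

For a one-sided rule, we place $x$ and the points $y_i$ in different thin layers, all tangent to one line. The transverse derivative can then be prescribed separately in each layer.

Assume that no node equals $1$ and that $\alpha_1\neq0$. Let $p>1$, $\ell\ge1$ and $\zeta\ge0$. Let $\varphi,\psi$ be continuous, compactly supported functions with finitely many affine pieces. Put $R(0,t)=0$ and

$$
\begin{gathered}
R(s,t)=|s|^p\big(\varphi(\tau)+\zeta|s|^\ell\psi(\tau)\big),\qquad \tau=t/|s|^p,\\
\Delta(s,t)=\big(s+R(t,s),\ t+R(s,t)\big).
\end{gathered}\tag{14}
$$

The function $R$ is supported in a cusp $|t|\le C|s|^p$. In a small ball, this cusp meets its mirror image only at the origin. With one-sided derivatives at the break points,

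$$R=O(|s|^p),\qquad \partial_sR=O(|s|^{p-1}),\qquad \partial_tR=\varphi'(\tau)+O(|s|^\ell).$$

Hence, $\Delta$ is Lipschitz near $0$, and $s\,\partial_sR+t\,\partial_tR=O(|s|^p)$. We obtain three properties:

- Condition $(C_1)$ holds with $H=I$ and $\omega(t)=Ct^{p-1}$.
- Every element of $\partial_B\Delta(0)$ is $\operatorname{diag}(1,1+d)$ or $\operatorname{diag}(1+d,1)$, where $d$ is a slope of $\varphi$.
- If $p$ and $\ell$ are integers, $\Delta$ is piecewise polynomial.

We next specify $\varphi$ and $\psi$. Fix $\tau_0$, $a\ne0$ and $b_1,\dots,b_N$, with $(a-1)\tau_0=0$ and with $b_i=a$ if $\alpha_i=0$. Set

$$\bar b=\sum_iw_ib_i,\qquad \tau_i=\frac{\lambda_i\tau_0+\alpha_i(p-1)/a}{|\lambda_i|^p}. \tag{15}$$

A zero node gives $\tau_i=\tau_0$. Suppose that there are no other coincidences among $\tau_0,\dots,\tau_N$. We require

$$\varphi(\tau)=1+(a-1)\tau\ \text{ near }\tau_0,\qquad \varphi(\tau)=c_i+(b_i-1)\tau\ \text{ near }\tau_i .$$

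We also require $\psi(\tau)=\tau$ near $\tau_1$, and $\psi=0$ near the other marked points.

Choose the $c_i$ so that $\varphi(\tau_i)=1$. Then change $c_1$ by an arbitrarily small amount, if necessary, to ensure that

$$K:=p\sum_i\frac{w_ic_i|\lambda_i|^p}{\lambda_i}-1+(\bar b-a)\tau_0\neq0 .$$

The marked values of $\varphi$ are as close to $1$ as we wish. By taking the prescribed pieces short and the support long, we can therefore make all remaining slopes of $\varphi$ arbitrarily small.

**Lemma 1.** *There is $\eta>0$ with the following property. Let $x=(s,t)$, where $s\ne0$ is sufficiently small and $|\tau-\tau_0|<\eta$. Suppose that*

$$D:=\bar b+\zeta w_1|\lambda_1s|^\ell\ne0 .$$

*Then $\Delta$ is $C^1$ near $x$ and all $y_i$, the matrices $P$ and $A$ are invertible, and*

$$z^{(1)}=(0,v_1),\qquad \frac{|K||s|^p}{2|D|}\le|v_1|\le\frac{2|K||s|^p}{|D|}. \tag{16}$$

*A correction maps every sufficiently small $(u,v)$ with $|u|\le|v|$ to $(u',v')$, where*

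$$u'=-R(v,u),\qquad v'=\Big(1+\frac1a-\frac2D+O\Big(\frac{|s|^{p-1}}{|D|}\Big)\Big)v. \tag{17}$$

**Proof.** Near $x$, the map is $(s,t)\mapsto(s,|s|^p+at)$. Hence,

$$P=\begin{pmatrix}1&0\\p|s|^p/s&a\end{pmatrix},\qquad y_i=\Big(\lambda_is,\ \lambda_it+\frac{\alpha_i(p-1)}a|s|^p\Big).$$

The $\tau$-coordinate of $y_i$ is $\tau_i+\lambda_i(\tau-\tau_0)/|\lambda_i|^p$. For small $\eta$, it lies inside the prescribed pieces about $\tau_i$. Near $y_i$, the map is therefore

$$(s',t')\mapsto(s',\ c_i|s'|^p+b_it'),$$

with $\zeta|s'|^\ell t'$ added to the second component when $i=1$. It follows that

$$A=\begin{pmatrix}1&0\\O(|s|^{p-1})&D\end{pmatrix},\qquad Ax-\Delta(x)=\Big(0,\ |s|^p\big[K+(\bar b-a)(\tau-\tau_0)+O(|s|^\ell)\big]\Big).$$

Taking $|\bar b-a|\eta\le|K|/4$ gives (16).

The matrix $B$ has first row $(1,0)$. Its second row is $\big(O(|s|^{p-1}/|D|),\ 2/D-1/a\big)$, since $D$ is bounded. For small $(u,v)$ with $|u|\le|v|$, we have $R(u,v)=0$. Thus, $\Delta(u,v)=(u+R(v,u),v)$, whose first component is $O(|v|)$. This proves (17). $\square$

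**Proposition 3.** *Let the rule be one-sided, and let $k\ge0$. Method (4) escapes on a strongly semismooth, piecewise polynomial planar map that satisfies*

*(a) $(R_3^\delta)$ with $\delta=1/\kappa$, if some weight is negative;*

*(b) $(R_1)$, if all weights are positive and $N\ge2$.*

**Proof.** In both cases $N\ge2$, so we may label the nodes with $\alpha_1\ne0$. Take $\tau_0=0$.

In case (a), put $b_i=1-\operatorname{sgn}(w_i)/\kappa$. Let $a=b_i$ if some $\alpha_i=0$, and let $a=1$ otherwise. Since $\kappa>1$, we have $a\neq0$. All slopes of $\varphi$ can be bounded in modulus by $1/\kappa$, which gives $(R_3^{1/\kappa})$.

In case (b), put $b_1=1-1/w_1<0$, and let $a$ and the other $b_i$ equal $1$. Bound the remaining slopes in modulus by $1/2$. No slope equals $-1$, so $(R_1)$ holds.

In both cases, $\bar b=0$. Take $p=1+(k+1)\ell$ with a large integer $\ell$. For $i\ne j$, the equality $\alpha_i/|\lambda_i|^p=\alpha_j/|\lambda_j|^p$ holds for at most one $p$. Also, $\tau_i\ne0$ if $\alpha_i\ne0$. Hence, the points (15) are separated as required.

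For $\zeta>0$, we have $D=D_0|s|^\ell$, where $D_0=\zeta w_1|\lambda_1|^\ell$. Since $K$ does not depend on $\zeta$, we can choose $\zeta$ so that

$$|K|\ge4|D_0|^{k+1}.$$

Let $|t|<\eta|s|^p$ with $s$ small, and write $z^{(j)}=(u_j,v_j)$. Starting from (16) and applying (17), we obtain by induction, for $1\le j\le k$,

$$\frac1{|D|}\le\frac{|v_{j+1}|}{|v_j|}\le\frac3{|D|},\qquad |u_{j+1}|=O(|v_j|^p)=o(|v_{j+1}|^p)\qquad(s\to0).$$

Each application of (17) is valid, because $|v_j|=O(|s|^{p-j\ell})=O(|s|)$ and $|u_j|\le|v_j|$. Consequently,

$$|v_{k+1}|\ge\frac{|K||s|}{2|D_0|^{k+1}}\ge2|s|,\qquad |u_{k+1}|<\eta|v_{k+1}|^p .$$

For $k=0$, this follows directly from (16).

Thus, $x_+$ lies in the mirror image of the initial cusp, and its larger coordinate has at least doubled in modulus. The map (14) commutes with the exchange of coordinates. The argument therefore repeats until the iterates leave a fixed ball. $\square$

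The last construction shows that the order in Theorem 1 cannot be raised for (2), even if the jump is arbitrarily small.

**Theorem 3.** *Consider (2) with $\alpha<1$, $\alpha\ne0$ and $k\ge0$. Let $\delta\in(0,1)$ and $\nu\in(0,1]$. There is a planar problem satisfying $(R_3^\delta)$ and $(C_1)$–$(C_3)$, with $\omega(t)=Ct^\nu$, and there are constants $C',C''>0$ such that*

$$C'\|x_\sigma\|^{1+\nu}\le\|x_{\sigma+1}\|\le C''\|x_\sigma\|^{1+\nu}\quad(\sigma\ge0),\qquad x_\sigma\to0,$$

*for an open set of nonzero starting points accumulating at $0$. For $\nu=1$, the map is piecewise quadratic.*

**Proof.** Use (14) with $p=1+\nu$, $\zeta=0$, $a=1$, $\alpha_1=\alpha$ and $b_1=1+d$, where $0<d<\min\{\delta,1/\kappa\}$. Then

$$D=1+\frac d{2\alpha}\ne0,\qquad \Lambda:=2-\frac2D\ne0 .$$

Set $\tau_0=0$ if $k=0$, and $\tau_0=-|\Lambda|^{-p}$ if $k\ge1$.

We need $\tau_1\notin\{0,\tau_0\}$. For $k=0$, this is immediate from (15). For $k\ge1$, let $d\to0$. Then $\tau_0\to-\infty$ and $\tau_1/\tau_0\to(1-\alpha)^{1-p}\notin\{0,1\}$, so any small $d$ will do.

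We may therefore choose $\varphi=1$ near both $0$ and $\tau_0$, with all slopes bounded in modulus by $d$. Then $(R_3^\delta)$ holds, and $\kappa d<1$ gives $(C_3)$.

Let $|t/|s|^p-\tau_0|<\eta$, and write $z^{(j)}=(u_j,v_j)$. By (16), $u_1=0$, and $|v_1|$ lies between two positive multiples of $|s|^p$.

Suppose that $1\le j\le k$ and that $u_j/|v_j|^p$ is either $0$ or $\tau_0+o(1)$. Then $\varphi=1$ at that point, and (17) gives

$$u_{j+1}=-|v_j|^p,\qquad v_{j+1}=(\Lambda+o(1))v_j,\qquad \frac{u_{j+1}}{|v_{j+1}|^p}=\tau_0+o(1).$$

By induction, $x_+$ lies in the mirror image of the initial cusp, and $\|x_+\|$ lies between two fixed positive multiples of $\|x\|^p$. For small $x$, this also gives $\|x_+\|\le\|x\|/2$. By symmetry, the estimates hold at every step. $\square$

**Remark 2.** Two generalized Newton steps use two Jacobians and two values of $\Delta$, and together have order at least $(1+\nu)^2$. For $k\ge1$, one step of (2) uses at least as many evaluations, but its worst-case order is only $1+\nu$.

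## 4. Numerical Illustrations

The entries below are evaluated from the formulas above. Table 1 applies Theorem 2 to the four parameters tested in [2] and to three classical rules.

**Table 1.** Classes on which superlinear convergence is guaranteed, for any $k$.

| Rule | $(R_1)$ | $(R_2)$ | $(R_3^\delta)$ |
|---|---|---|---|
| (2), $\alpha=1/4$ | no | no | $\delta<1/3$ |
| (2), $\alpha=1/2$ (midpoint) | yes | yes | all $\delta<1$ |
| (2), $\alpha=2/3$ | no | yes | all $\delta<1$ |
| (2), $\alpha=1$ (trapezoidal) | no | no | no $\delta>0$ |
| Simpson | no | no | no $\delta>0$ |
| Gauss–Legendre, $N\ge2$ | no | yes | all $\delta<1$ |
| Milne, weights $\frac23,-\frac13,\frac23$ | no | no | $\delta<3/5$ |

**Example 1.** Let $\Delta(s)=f(s)-\frac34|f(s)|$, with $f(s)=s-s|s|$. For (2) with $\alpha\ge1$, formula (11) applies with $q=3/(\alpha+3)$. The sign $\chi$ plays no role when $\alpha>1$, since no node equals $1$. Table 2 shows that, for $\alpha=1$, a single correction turns linear convergence into escape.

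**Table 2.** The limit of $x_+/x$ as $x\downarrow0$ in Example 1.

| $\alpha$ | $k=0$ | $k=1$ | $k=2$ |
|---|---|---|---|
| $1/2$ or $2/3$ | 0 | 0 | 0 |
| $1$ | 0.75 | 1.125 | 1.6875 |
| $2$ | 0.6 | 0.72 | 0.864 |

**Example 2.** Let $\mathbb M_1=\mathbb M_2=C[0,1]$, and let $T$ be the Green operator of $-d^2/dx^2$ with zero boundary values. For $c\ge0$ and $g\in C[0,1]$, set

$$\Delta(v)=v+cT(v_+)-g,\qquad G(v)h=h+cT(\mathbf 1_{\{v>0\}}h),$$

where $v_+=\max\{v,0\}$. Let $\xi^*$ be a solution, take $\gamma=I$, and put

$$H(e)=e+cT\big(\mathbf 1_{\{\xi^*>0\}}e+\mathbf 1_{\{\xi^*=0\}}e_+\big).$$

For $\|e\|=t$, both remainders in $(C_1)$ have the form $cTu$, where $|u|\le t$ and $u$ vanishes outside $E_t=\{0<|\xi^*|\le t\}$. The kernel of $T$ is at most $1/4$, and the measure $|E_t|$ tends to zero with $t$. Thus, $(C_1)$ holds for a continuous nondecreasing majorant $\omega$ of $c|E_t|/4$ with $\omega(0)=0$. Condition $(C_2)$ holds with $\mu=c/8$.

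For $1/2\le\alpha<1$, the operators in $(C_3)$ have the form $h\mapsto h+cT(bh)$, with $0\le b\le1$. The equation $h+cT(bh)=u$ has the unique solution $h=u+w$, where

$$-w''+cbw=-cbu,\qquad w(0)=w(1)=0 .$$

The maximum principle gives $\|w\|\le\|u\|$, so we may take $\beta=2$. By Theorem 1, method (2) is locally superlinear for these $\alpha$, every $k$ and every $c\ge0$.

## 5. Conclusions

For equations with a nonsingular Clarke Jacobian at the solution, the continuity conditions of [2] can be replaced by semismoothness exactly when $1/2\le\alpha<1$. Below $1/2$, a negative weight can make $A_\sigma$ nearly singular. From $1$ onward, the auxiliary point can cross a kink at the solution. Within the admissible range, the corrections do not improve the worst-case order over that of a single Newton step.

The radius in (6) is not claimed to be optimal. For $\alpha\ge1$ and $k\ge1$, superlinear convergence can fail for every positive jump, but the exact threshold for linear convergence is not determined here.
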